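# A Short Proof of Smoothed Agnostic Learning of Halfspaces over the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Kou and Meka (2025) proved that halfspaces over $\{\pm1\}^n$ can be learned agnostically, against a benchmark smoothed by random bit flips, under any $(\alpha,\lambda)$-strictly sub-exponential marginal. Their proof uses noise sensitivity, a critical index case analysis, the Berry–Esseen theorem and a Gaussian density ratio construction. We give a short proof that needs none of these. The approximator is a single Taylor polynomial, and its error is bounded by two terms: one is small on average over the flips, and the other on average over the example. Beyond calculus and elementary probability, the analysis uses only the Hoeffding and VC sampling bounds. The exponent in the degree bound drops from $6(1+1/\alpha)^3$ to $\max\{2,1+1/\alpha\}$. The argument also covers intersections of halfspaces, which Kou and Meka left open.

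## 1 Introduction

A halfspace is a function $f(\mathbf x)=\mathrm{sign}(\langle\mathbf w,\mathbf x\rangle-\theta)$. Linear programming finds a halfspace consistent with a labeled sample whenever one exists. With arbitrary labels the problem changes: even on the hypercube, it is NP-hard to find a halfspace that does slightly better than chance when some halfspace is almost perfect (Guruswami and Raghavendra, 2009).

Smoothed analysis offers a way around such hardness. Chandrasekaran et al. (2024) let the learner compete with classifiers whose inputs have been perturbed by Gaussian noise. Kou and Meka (2025) brought this model to the hypercube, with bit flips as the perturbation, and showed that a tail bound on the marginal suffices to learn halfspaces. Their proof reduces the Boolean problem to a Gaussian one. Both the reduction and the Gaussian calculation that follows it are long.

**Our contribution.** We prove their theorem directly on the hypercube. We first recall their model. For a flip rate $\sigma\in(0,1/2]$, let $\mathcal N_\sigma$ be the law of $\mathbf z\in\{\pm1\}^n$ with independent coordinates and $\mathbb P[z_i=-1]=\sigma$. Write $\odot$ for the coordinatewise product.

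**Definition 1.1 (Smoothed Optimality).** For a class $\mathcal F$ of Boolean functions and a distribution $\mathcal D$ on $\{\pm1\}^n\times\{\pm1\}$, put
$$\mathrm{opt}_\sigma=\min_{f\in\mathcal F}\ \mathbb P_{(\mathbf x,y)\sim\mathcal D,\ \mathbf z\sim\mathcal N_\sigma}[f(\mathbf x\odot\mathbf z)\ne y].$$

**Definition 1.2 (Smoothed Agnostic Learning).** A $\sigma$-smoothed agnostic learner for $\mathcal F$ receives independent samples from $\mathcal D$. With probability at least $1-\delta$, it must return $h$ with $\mathbb P_{\mathcal D}[h(\mathbf x)\neq y]\le\mathrm{opt}_\sigma+\epsilon$.

Unless stated otherwise, $\mathcal F$ is the class of halfspaces. For sub-gaussian marginals, the proof gives the following bound.

**Theorem 1.3 (Sub-gaussian case of Theorem 4.5).** *If the marginal is sub-gaussian with parameter $\lambda$, halfspaces have a $\sigma$-smoothed agnostic learner that uses $N=n^{O(\lambda^2/(\sigma\epsilon^2))}\log(1/\delta)$ samples and $\mathrm{poly}(n,N)$ time.*

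The proof is short because it asks little of the noise. The flips need not make $\langle\mathbf w,\mathbf x\odot\mathbf z\rangle$ look Gaussian. They only have to keep it away from $\theta$, and at the right scale they do so whether or not $\mathbf w$ is regular.

## 2 Related Work

**Distributional Assumptions and Smoothed Analysis:** The algorithm, both here and in Kou and Meka (2025), is the $L_1$ polynomial regression of Kalai et al. (2008). On the hypercube it was known to learn halfspaces under product distributions (Blais et al., 2010) and permutation-invariant ones (Wimmer, 2010). Kane et al. (2013) treated sub-exponential distributions on $\mathbb R^n$ after Gaussian smoothing. As in our proof, the noise there supplies anti-concentration and the tails supply moment bounds.

In the model of Chandrasekaran et al. (2024), Koehler and Wu (2025) improved the degree bounds and allowed sub-exponential tails, and Diakonikolas and Kane (2026) proved statistical query lower bounds. These results concern Gaussian noise. For bit flips, the only earlier proof we know is that of Kou and Meka.

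**Sources of the Techniques:** Each of our tools has a history.

- Replacing a threshold by a band-limited function and applying Taylor's theorem is the FT-mollification method of Kane et al. (2010) and Diakonikolas, Kane and Nelson (2010). We use Jackson's classical kernel. Koehler and Wu (2025) also approximate band-limited functions under strictly sub-exponential tails.
- Lemma 4.3 is a form of the Kolmogorov–Rogozin inequality (Rogozin, 1961). We prove it by the covariance argument used for concentration functions in Stein's method (Chen and Shao, 2001) and for the total influence of monotone functions (O'Donnell, 2014).
- Splitting the weights into a head and a tail is standard, usually at the critical index (Servedio, 2007; Diakonikolas, Gopalan et al., 2010; Gopalan et al., 2010). Diakonikolas and Servedio (2013) used anti-concentration inequalities to simplify the construction of low-weight approximators for halfspaces.

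Our contribution is to combine these tools at the scale (4) below, where one estimate handles regular and irregular weights together.

## 3 Preliminaries

**Definition 3.1 (Strictly Sub-exponential Distributions).** Let $\alpha,\lambda>0$. A random vector $\mathbf x$ is $(\alpha,\lambda)$-strictly sub-exponential if $\mathbb P[|\langle\mathbf v,\mathbf x\rangle|>t]\le2e^{-(t/\lambda)^{1+\alpha}}$ for every unit vector $\mathbf v$ and every $t\geq0$.

The sub-gaussian case is $\alpha=1$. On the hypercube $\lambda\ge1$, since otherwise $\mathbf v=\mathbf e_1$ and $t=\lambda$ would give $1\le2/e$. We use the tail bound through the following standard estimate, proved in Appendix C.3.

**Lemma 3.2 (Moments).** *Let $\mathbf x$ be $(\alpha,\lambda)$-strictly sub-exponential, let $R>0$, and let $\|\mathbf v\|_2\le R$. For every integer $k\ge e(2\lambda R)^{1+1/\alpha}$,*
$$\mathbb E|\langle\mathbf v,\mathbf x\rangle|^k/k!\le2^{1-k}.$$

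We quote two textbook facts (Shalev-Shwartz and Ben-David, 2014, Chapters 4, 6 and 9).

**Fact 3.3 (Sampling).**

1. (Hoeffding) *The average of $N$ i.i.d. variables in $[0,B]$ exceeds its mean by more than $\eta$ with probability at most $e^{-2N\eta^2/B^2}$.*
2. (VC) *Let $\mathcal Q$ be a vector space of real functions on $\{\pm1\}^n$, and draw $N\ge C(\dim\mathcal Q+\log(1/\delta))/\eta^2$ labeled examples. With probability at least $1-\delta$, every classifier $\mathrm{sign}(q)$ with $q\in\mathcal Q$ has true error within $\eta$ of its empirical error.*

**Notation.** Throughout, $n\ge2$, $\epsilon\in(0,1)$, $\delta\in(0,1/2]$ and $\mathrm{sign}(0)=1$. The letter $C$ denotes a sufficiently large absolute constant. In expectations, $(\mathbf x,y)\sim\mathcal D$ and $\mathbf z\sim\mathcal N_\sigma$ are independent. For $H\subseteq[n]$, $\mathbf x_H$ is the restriction of $\mathbf x$ to $H$. Polynomials are viewed as functions on $\{\pm1\}^n$, so any function of $\mathbf x_H$ is a polynomial of degree at most $|H|$.

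## 4 Technical Overview

Sections 4.1 and 4.2 reduce learning to approximating a halfspace at the perturbed point $\mathbf x\odot\mathbf z$. Section 4.3 writes down the polynomial and bounds its error by two terms. Section 4.4 chooses a scale at which both terms are small. The deferred proofs are in the appendices.

### 4.1 Learning via $L_1$ Regression

> **Algorithm 1: $L_1$ Polynomial Regression** (Kalai et al., 2008)
>
> **Input:** examples $(\mathbf x^1,y^1),\dots,(\mathbf x^N,y^N)$ and a degree $d$.
>
> 1. By linear programming, minimize $\sum_j|y^j-q(\mathbf x^j)|$ over polynomials $q$ of degree at most $d$.
> 2. Among the classifiers $\mathrm{sign}(q-t)$ with $t\in[-1,1]$, return one, $h$, with the fewest mistakes on the sample.

We use the following version of the guarantee of Kalai et al., proved in Appendix C.1. The bound on $|P|$ lets a single run succeed with high probability.

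**Theorem 4.1.** *Let $P$ be a polynomial of degree at most $d$ with $|P|\le B$ on $\{\pm1\}^n$, where $B\geq1$. If $N\ge C\big((n+1)^d+B^2\log(1/\delta)\big)/\epsilon^2$, then Algorithm 1 runs in time $\mathrm{poly}(n,N)$, and with probability at least $1-\delta$,*
$$\mathbb P[h(\mathbf x)\ne y]\le\tfrac12\,\mathbb E|y-P(\mathbf x)|+\epsilon/2 .$$

### 4.2 Smoothed Learning as Approximation at the Perturbed Point

Given a polynomial $p$, set $P(\mathbf x)=\mathbb E_{\mathbf z}\,p(\mathbf x\odot\mathbf z)$. This averaging increases neither the degree nor the maximum absolute value. For any Boolean function $f$, the triangle inequality gives
$$\tfrac12\,\mathbb E|y-P(\mathbf x)|\ \le\ \mathbb P[f(\mathbf x\odot\mathbf z)\ne y]+\tfrac12\,\mathbb E\big|f(\mathbf x\odot\mathbf z)-p(\mathbf x\odot\mathbf z)\big|.\tag{1}$$
For the best halfspace $f$, the first term on the right is $\mathrm{opt}_\sigma$. It remains to find $p$ that makes the last expectation at most $\epsilon$.

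### 4.3 From the Sign Function to a Taylor Polynomial

We replace the sign function by one fixed smooth function, constructed in Appendix A.

**Lemma 4.2 (Smooth Sign).** *There is a smooth function $\Psi:\mathbb R\to[-1,1]$ such that, for all $s\in\mathbb R$ and all integers $j\ge0$,*
$$|\mathrm{sign}(s)-\Psi(s)|\le\frac2{1+s^2}\qquad\text{and}\qquad|\Psi^{(j)}(s)|\le4^j .$$

Let $f(\mathbf x)=\mathrm{sign}(\langle\mathbf w,\mathbf x\rangle-\theta)$, and partition $[n]$ into a head $H$ and a tail $T$. Our approximator is the Taylor polynomial of $\Psi$ about the contribution of the head:
$$p(\mathbf x)=\sum_{j=0}^{k-1}\Psi^{(j)}\big(\langle\mathbf w_H,\mathbf x_H\rangle-\theta\big)\,\frac{\langle\mathbf w_T,\mathbf x_T\rangle^j}{j!}.\tag{2}$$
The first factor of each term depends only on $\mathbf x_H$, so $\deg p\le|H|+k-1$. By Lemma 4.2 and Taylor's theorem, every $\mathbf x\in\{\pm1\}^n$ satisfies
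$$|f(\mathbf x)-p(\mathbf x)|\ \le\ \frac{2}{1+(\langle\mathbf w,\mathbf x\rangle-\theta)^2}+\frac{|4\langle\mathbf w_T,\mathbf x_T\rangle|^k}{k!}.\tag{3}$$

### 4.4 Handling Irregularity via Rescaling

Multiplying $(\mathbf w,\theta)$ by a positive number does not change $f$. A larger multiplier shrinks the first term of (3) and enlarges the second. For a parameter $M$ of order $1/(\sigma\epsilon^2)$, we choose the multiplier so that
$$\sum_{i=1}^n\min\{1,w_i^2\}=M,\tag{4}$$
and take $H=\{i:|w_i|>1\}$. Then (4) reads $|H|+\|\mathbf w_T\|_2^2=M$. The head is therefore small, which bounds the degree. The tail has bounded norm, so Lemma 3.2 controls the second term of (3). The next lemma, proved in Appendix C.2, shows that (4) controls the first term as well.

**Lemma 4.3 (Anti-concentration).** *If $\mathbf u\in\mathbb R^n$ satisfies $\sum_i\min\{1,u_i^2\}=M>0$, then for every $\theta\in\mathbb R$,*
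$$\mathbb E_{\mathbf z\sim\mathcal N_\sigma}\left[\frac1{1+(\langle\mathbf u,\mathbf z\rangle-\theta)^2}\right]\le\frac7{\sqrt{\sigma M}} .$$

### 4.5 Results

Set
$$d=\left\lceil\frac{784}{\sigma\epsilon^2}+e\Big(\frac{224\,\lambda}{\epsilon\sqrt\sigma}\Big)^{1+1/\alpha}\right\rceil.\tag{5}$$
Taking expectations in (3) gives the approximation bound, as shown in Appendix B.

**Lemma 4.4.** *Let $\mathbf x\in\{\pm1\}^n$ be $(\alpha,\lambda)$-strictly sub-exponential. For every halfspace $f$ there is a polynomial $p$ of degree at most $d$, with $|p|\le e^4n^d$ on $\{\pm1\}^n$, such that*
$$\mathbb E\big|f(\mathbf x\odot\mathbf z)-p(\mathbf x\odot\mathbf z)\big|\le\epsilon .$$

**Theorem 4.5 (Main Theorem).** *Suppose the $\mathbf x$-marginal of a distribution $\mathcal D$ on $\{\pm1\}^n\times\{\pm1\}$ is $(\alpha,\lambda)$-strictly sub-exponential. With $d$ as in (5) and $N=n^{O(d)}\log(1/\delta)$ samples, Algorithm 1 runs in time $\mathrm{poly}(n,N)$. With probability at least $1-\delta$, its output satisfies*
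$$\mathbb P_{(\mathbf x,y)\sim\mathcal D}[h(\mathbf x)\ne y]\le\mathrm{opt}_\sigma+\epsilon .$$

*Proof.* Apply Lemma 4.4 to a halfspace attaining $\mathrm{opt}_\sigma$. By (1), the averaged polynomial $P$ has $\frac12\mathbb E|y-P(\mathbf x)|\le\mathrm{opt}_\sigma+\epsilon/2$. Now apply Theorem 4.1 with $B=e^4n^d$. Since $1/\epsilon^2\le d$, the sample size it requires is $n^{O(d)}\log(1/\delta)$. ∎

Because $\lambda\geq1$ and $\sigma\le1/2$, we have $d\le(\lambda/\sigma\epsilon)^{O(1+1/\alpha)}$. Theorem 4.5 therefore implies the main theorem of Kou and Meka, which has $N=n^{\mathrm{poly}((\lambda/\sigma\epsilon)^{(1+1/\alpha)^3})}\log(1/\delta)$, for every $\alpha>0$. Table 1 compares the two proofs.

**Table 1:** The two constructions of the approximating polynomial.

| Step | Kou and Meka (2025) | This paper |
|---|---|---|
| Smoothing the target | A second noise operator and a noise sensitivity theorem | One fixed function $\Psi$ |
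| Irregular weights | Critical index, geometric decay and case analysis | The rescaling (4) |
| Use of the flips | Rerandomization and Berry–Esseen | One covariance estimate |
| Polynomial | Density ratio and two approximations of exponentials | The Taylor polynomial (2) |
| Degree | $\big(\frac{C\lambda\log(1/\epsilon)}{\epsilon\sqrt\sigma}\big)^{6(1+1/\alpha)^3}$ | $\big(\frac{C\lambda}{\epsilon\sqrt\sigma}\big)^{\max\{2,\,1+1/\alpha\}}$ |

**Extending to several halfspaces:** Kou and Meka ask whether their result extends to intersections. The obstacle they identify is that different weight vectors order the coordinates differently. The polynomial (2) allows each halfspace to keep its own head and tail. This yields the following theorem, proved in Appendix D and not needed for Theorem 4.5.

**Theorem 4.6.** *Let $\mathcal F$ consist of all functions $F(f_1,\dots,f_m)$, where $f_1,\dots,f_m$ are halfspaces and $F:\{\pm1\}^m\to\{\pm1\}$ is arbitrary. Then Theorem 4.5 holds for $\mathcal F$ with*
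$$d=\left\lceil\frac{784\,m^3}{\sigma\epsilon^2}+e\Big(\frac{224\,m^2\lambda}{\epsilon\sqrt\sigma}\Big)^{1+1/\alpha}\right\rceil.$$

## 5 Conclusion and Open Problems

The two hypotheses of the theorem play separate roles. The bit flips keep the linear form away from its threshold, whatever the example is. The tail bound keeps the Taylor remainder small, whatever the flips are. The normalization (4) makes both statements hold at one scale.

We leave two questions. In the Gaussian model, Koehler and Wu (2025) obtain a degree polylogarithmic in $1/\epsilon$. Is there an equally short proof of such a bound for bit flips? They also allow $\alpha=0$, where Lemma 3.2 no longer applies. What is the best degree on the hypercube in that case?

## Appendix A: Smooth Approximation of the Sign Function

*Proof of Lemma 4.2.* Define
$$K(t)=\Big(\frac{\sin t}t\Big)^4,\qquad I=\int_0^\infty K(t)\,dt,\qquad\Psi(s)=\frac1I\int_0^sK(t)\,dt .$$
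On $[0,1]$ we have $(\sin t)/t\ge5/6$, so $I\geq(5/6)^4>1/3$. The function $\Psi$ is odd and takes values in $[-1,1]$. Since $K(t)\le t^{-4}$,
$$|\mathrm{sign}(s)-\Psi(s)|=\frac1I\int_{|s|}^\infty K(t)\,dt\le\min\{1,|s|^{-3}\}\le\frac2{1+s^2}.$$

The uniform distribution on $[-1,1]$ has characteristic function $(\sin t)/t$. Hence $K(t)=\mathbb E\,e^{\mathrm itV}$, where $V$ is a sum of four independent such variables. As $|V|\le4$, differentiating under the expectation gives $|K^{(j)}|\le4^j$. Thus $|\Psi^{(j)}|\le4^{j-1}/I\le4^j$ for $j\ge1$. ∎

## Appendix B: Polynomial Approximation of Halfspaces

*Proof of Lemma 4.4.* Let $f(\mathbf x)=\mathrm{sign}(\langle\mathbf w,\mathbf x\rangle-\theta)$, and put
$$M=\frac{28^2}{\sigma\epsilon^2},\qquad k=\Big\lceil e\big(8\lambda\sqrt M\big)^{1+1/\alpha}\Big\rceil,$$
so that $M+k-1\le d$. If $\mathbf w$ has at most $M$ nonzero entries, take $p=f$.

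Otherwise, the continuous function $c\mapsto\sum_i\min\{1,c^2w_i^2\}$ vanishes at $0$ and exceeds $M$ for large $c$. We may therefore rescale $(\mathbf w,\theta)$ so that (4) holds. Let $H=\{i:|w_i|>1\}$ and $T=[n]\setminus H$. Then $|H|\le M$ and $\|\mathbf w_T\|_2\le\sqrt M$.

Define $p$ by (2). Its degree is at most $M+k-1\le d$. Since $|\langle\mathbf w_T,\mathbf x_T\rangle|\le n$, we also have $|p|\le\sum_{j<k}(4n)^j/j!\le e^4n^d$.

Now evaluate (3) at $\mathbf x\odot\mathbf z$ and bound the two terms.

**First term.** Fix $\mathbf x$ and let $\mathbf u=\mathbf w\odot\mathbf x$. Then $\langle\mathbf w,\mathbf x\odot\mathbf z\rangle=\langle\mathbf u,\mathbf z\rangle$ and $|u_i|=|w_i|$. By (4) and Lemma 4.3, the expectation of this term over $\mathbf z$ is at most $14/\sqrt{\sigma M}=\epsilon/2$.

**Second term.** Fix $\mathbf z$, and let $\mathbf v$ equal $4\,\mathbf w\odot\mathbf z$ on $T$ and zero on $H$. The term is $|\langle\mathbf v,\mathbf x\rangle|^k/k!$. By Lemma 3.2 with $R=4\sqrt M$, its expectation over $\mathbf x$ is at most $2^{1-k}$. This is at most $\epsilon/2$, because $k\ge\sqrt M\ge28/\epsilon$.

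Since $\mathbf x$ and $\mathbf z$ are independent, the two bounds add up to $\mathbb E|f(\mathbf x\odot\mathbf z)-p(\mathbf x\odot\mathbf z)|\le\epsilon$. ∎

## Appendix C: Proofs of Auxiliary Results

### C.1 Proof of Theorem 4.1

Let $q$ be the minimizer found in Step 1, and let $t$ be uniform on $[-1,1]$. The classifier $\mathrm{sign}(q-t)$ errs on $(\mathbf x,y)$ only if $t$ lies between $q(\mathbf x)$ and $y$. This has probability at most $|y-q(\mathbf x)|/2$. The best threshold does at least as well as a random one, so
$$\frac1N\,\#\{j:h(\mathbf x^j)\ne y^j\}\le\frac1{2N}\sum_j|y^j-q(\mathbf x^j)|\le\frac1{2N}\sum_j|y^j-P(\mathbf x^j)| .$$

Apply both parts of Fact 3.3 with $\eta=\epsilon/4$ and failure probability $\delta/2$. By the first, the right side is at most $\frac12\mathbb E|y-P(\mathbf x)|+\epsilon/4$. Polynomials of degree at most $d$ form a space of dimension at most $(n+1)^d$. So by the second, the left side is at least $\mathbb P[h(\mathbf x)\ne y]-\epsilon/4$.

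Finally, $(n+1)^d\le N$, so the linear program has size $\mathrm{poly}(N)$. Step 2 needs to try only $O(N)$ thresholds. ∎

### C.2 Proof of Lemma 4.3

Write $S=\langle\mathbf u,\mathbf z\rangle-\theta$ and $\nu=\mathrm{Var}(z_i)=4\sigma(1-\sigma)\ge2\sigma$. Let $a_i=\mathrm{sign}(u_i)\min\{1,|u_i|\}$, so that $\sum_ia_i^2=M$. We estimate the covariance of
$$g(\mathbf z)=\arctan S\qquad\text{and}\qquad W=\sum_ia_i(z_i-\mathbb Ez_i).$$

Let $D_ig=\frac12\big(g|_{z_i=1}-g|_{z_i=-1}\big)$. Neither $D_ig$ nor $g-z_iD_ig$ depends on $z_i$, so $\mathbb E[(z_i-\mathbb Ez_i)\,g]=\nu\,\mathbb E[D_ig]$. Since $|g|\le\pi/2$ and $\mathbb EW^2=\nu M$, Cauchy–Schwarz gives
$$\nu\sum_i\mathbb E[a_iD_ig]=\mathbb E[Wg]\le\frac\pi2\sqrt{\nu M}.\tag{6}$$

Next we bound $a_iD_ig$ from below at every point. It is nonnegative because $\arctan$ is increasing. Flipping $z_i$ moves $S$ by $2|u_i|$, so $2|D_ig|$ is the integral of $1/(1+t^2)$ over an interval of length $2|u_i|$ with $S$ as an endpoint. Keep only the part of length $2|a_i|\le2$ next to $S$. On that part, $1+t^2\le1+(|S|+2)^2\le6(1+S^2)$. Hence
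$$a_iD_ig\ge\frac{a_i^2}{6(1+S^2)} .$$
Substituting into (6) gives
$$\mathbb E\Big[\frac1{1+S^2}\Big]\le\frac{3\pi}{\sqrt{\nu M}}\le\frac7{\sqrt{\sigma M}}.\qquad∎$$

### C.3 Proof of Lemma 3.2

The variable $Y=\big(|\langle\mathbf v,\mathbf x\rangle|/(\lambda R)\big)^{1+\alpha}$ satisfies $\mathbb P[Y>s]\le2e^{-s}$. So $\mathbb EY^k\le\int_0^\infty2ks^{k-1}e^{-s}\,ds=2\cdot k!$. By Jensen's inequality and $k!\ge(k/e)^k$,
$$\frac{\mathbb E|\langle\mathbf v,\mathbf x\rangle|^k}{k!}\le\frac{(\lambda R)^k(2\cdot k!)^{1/(1+\alpha)}}{k!}\le2\Big(\lambda R\,(e/k)^{\alpha/(1+\alpha)}\Big)^k\le2^{1-k}.\qquad∎$$

## Appendix D: Functions of Several Halfspaces

*Proof of Theorem 4.6.* Let $f=F(f_1,\dots,f_m)$ attain $\mathrm{opt}_\sigma$. Put $M=(28m)^2/(\sigma\epsilon^2)$ and $k=\lceil e(8m\lambda\sqrt M)^{1+1/\alpha}\rceil$. For each $r\in[m]$ we define a head $H_r$, a linear form $\ell_r(\mathbf x)$, and a function $\phi_r(\tau)$ that also depends on $\mathbf x$.

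- If $f_r$ has at most $M$ nonzero weights, let $H_r$ be their support, $\ell_r=0$ and $\phi_r(\tau)=f_r(\mathbf x)$.
- Otherwise, rescale and split $f_r$ as in Appendix B. This writes $f_r=\mathrm{sign}(b_r+\ell_r)$, where $b_r$ depends only on $\mathbf x_{H_r}$ and $\ell_r$ is the tail sum. Let $\phi_r(\tau)=\Psi(b_r+\tau\ell_r)$.

In both cases $|H_r|\le M$, $|\phi_r|\le1$, and $|\phi_r^{(j)}|\le|4\ell_r|^j$ for $j\ge1$.

Extend $F$ multilinearly to $[-1,1]^m$. For $A\subseteq[m]$, the mixed partial derivative $\partial_AF$ is an average of values of $\pm F$, so $|\partial_AF|\le1$. Let $G(\tau)=F(\phi_1(\tau),\dots,\phi_m(\tau))$. Applying the Leibniz rule to each monomial of $F$ gives
$$G^{(j)}=\sum_{j_1+\dots+j_m=j}\binom j{j_1,\dots,j_m}\,(\partial_AF)(\phi_1,\dots,\phi_m)\prod_{r\in A}\phi_r^{(j_r)},\qquad A=\{r:j_r>0\}.$$
It follows that $|G^{(j)}|\le(4\sum_r|\ell_r|)^j$. It also follows that $G^{(j)}(0)$ is a polynomial of degree at most $j$ in $\ell_1,\dots,\ell_m$, with coefficients depending only on the coordinates in $\bigcup_rH_r$.

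Define $p(\mathbf x)=\sum_{j<k}G^{(j)}(0)/j!$. Then $\deg p\le mM+k-1\le d$ and $|p|\le e^{4m}n^d=n^{O(d)}$. Using $|\partial_rF|\le1$, Taylor's theorem and the convexity of $s\mapsto s^k$ on $[0,\infty)$,
$$|f-p|\le|f-G(1)|+|G(1)-p|\le\sum_r|f_r-\phi_r(1)|+\frac1m\sum_r\frac{|4m\,\ell_r|^k}{k!}.$$

Evaluate this at $\mathbf x\odot\mathbf z$ and take expectations as in Appendix B. By Lemmas 4.2 and 4.3, the first sum contributes at most $14m/\sqrt{\sigma M}=\epsilon/2$. By Lemma 3.2 with $R=4m\sqrt M$, the second contributes at most $2^{1-k}\le\epsilon/2$. Inequality (1) and Theorem 4.1 complete the proof. ∎
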